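\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newenvironment{proofof}[1]{\begin{proof}[of {#1}]}{\end{proof}}

\begin{document}\sloppy

\title{The Price of Low Risk in the Kidney Exchange Game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study the pairwise kidney exchange game, in which a hospital may hide some of its pairs and later match them privately, with each other or with its pairs that the mechanism left unmatched. The truthful Mix and Match mechanism has utility variance $\Omega(n^2)$ on some instances with $n$ pairs. Esfandiari and Kortsarz proposed to remove this risk by balancing several of its outputs. We observe that the balanced mechanisms let a hospital gain $\Omega(n)$ transplants by hiding, and we prove that this failure is shared by a broad class of mechanisms.

Call a mechanism \emph{internal-first} if, like all the mechanisms above, it includes a maximum matching inside each hospital. With three or more hospitals, every internal-first mechanism that performs a constant fraction of the available exchanges between hospitals has variance $\Omega(n^2)$ or allows a gain of $\Omega(n)$. For the usual approximation ratio, an internal-first mechanism for $m$ hospitals with variance $o(n^2)$ and gain $o(n)$ has ratio $\Omega(m)$, provided that it treats identical pairs of hospitals equally. Finally, with no structural assumption, variance $o(n^2)$ and gain $o(n)$ rule out every ratio below $2$.
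\end{abstract}

\section{Introduction}
A patient who needs a kidney often has a willing donor who is medically incompatible with her. Two such patient-donor pairs can sometimes swap donors, and hospitals pool their pairs to find more swaps. Each hospital cares mainly about its own patients, so it may withhold some pairs and arrange their transplants itself. The organizer of the pool needs a rule under which withholding does not pay.

The standard rule, Mix and Match \cite{afkp}, splits the hospitals at random into two sides and forbids exchanges between different hospitals on the same side. It is truthful and performs at least half of the optimal number of transplants in expectation. However, a single coin toss may decide whether a hospital gets hundreds of transplants or none. Esfandiari and Kortsarz \cite{ek} drew attention to this problem. They sought a truthful mechanism with small variance, or a deterministic mechanism under which hiding gains very little.

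We show that these goals conflict with the last stage of the game, in which a hospital matches its remaining pairs privately. A hospital that can predict how many of its pairs will be matched can offer more pairs than it can spare, knowing that enough of them will come back. Risk deters this behavior. Our main result is that, with three hospitals, no mechanism that gives priority to internal exchanges and performs a constant fraction of the other available exchanges can do without this deterrent.

\subsection{Notations and Definitions}
We use the model of \cite{afkp,ek}. There are $m$ agents. An instance is a graph $G$ whose vertices are partitioned into possibly empty sets $V_1,\dots,V_m$. An edge is \emph{internal} if one agent owns both of its ends, and \emph{external} otherwise. A mechanism $F$ maps each instance to a possibly random matching. It may depend on the names of agents and vertices, and its running time is unrestricted. The utility $u_i(M)$ is the number of vertices of $V_i$ matched by $M$. We write $\nu(G)$ for the size of a maximum matching. The mechanism is an \emph{$\alpha$-approximation} if $E|F(G)|\ge\nu(G)/\alpha$ for every $G$.

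Agent $i$ may hide a set $S\subseteq V_i$. If $F(G-S)$ matches the subset $U$ of her vertices, she then matches the others privately, and her \emph{final utility} is
\begin{equation}\label{eq:final}
|U|+2\nu(G[V_i\setminus U]).
\end{equation}
Her \emph{gain} is the expectation of (\ref{eq:final}) minus $E[u_i(F(G))]$. The \emph{shortfall} of a matching is $\sum_i\nu(G[V_i])$ minus its number of internal edges.

\begin{definition}
For a mechanism $F$, let $\gamma(n)$, $\sigma(n)$ and $\lambda(n)$ be the suprema, over instances with at most $n$ vertices, of the gain of an agent, the standard deviation of the utility of an agent, and the expected shortfall, respectively. The mechanism is \emph{truthful} if $\gamma\equiv0$ and \emph{internal-first} if $\lambda\equiv0$.
\end{definition}

In the terminology of \cite{ek}, a mechanism is \emph{almost truthful} if $\gamma=O(\log m)$ and \emph{bounded-risk} if $\sigma=O(1)$. Deterministic mechanisms have $\sigma\equiv0$.

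Agents can perform their internal exchanges without a pool, so the benefit of an internal-first mechanism lies in its external edges.

\begin{definition}
Let $\mu(G)$ be the largest number of external edges in a matching with shortfall zero. A mechanism is \emph{$\alpha$-cooperative} if, on every $G$, it outputs at least $\mu(G)/\alpha$ external edges in expectation.
\end{definition}

\begin{definition}
Two agents form an \emph{$L$-couple} if their vertices are exactly the ends of $L$ disjoint edges between them, and no other edge touches these vertices. A mechanism \emph{treats equals equally} if, in every instance and for every $L$, all $L$-couples receive the same expected number of edges.
\end{definition}

\subsection{Related Work}
Roth, S\"onmez and \"Unver found a seven-vertex path on which maximum matching cannot be truthful (see \cite[Section 4]{afkp}). Ashlagi, Fischer, Kash and Procaccia \cite{afkp} used it to prove a lower bound of $2$ for deterministic truthful mechanisms. For a fixed bipartition of the agents, they showed that it is truthful to output, with suitable tie-breaking, a largest matching with shortfall zero whose external edges all cross the bipartition. Mix and Match uses a random bipartition. It is a truthful, internal-first, $2$-cooperative $2$-approximation that treats equals equally.

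The same authors showed that the natural three-agent extension of their rule is manipulable, and traced this to odd cycles among the agents. Our main proof builds on that observation. They conjectured that, for three or more agents, no deterministic truthful mechanism has a constant ratio. Caragiannis, Filos-Ratsikas and Procaccia \cite{cfp} studied ratios below $2$ for two agents, using randomized mechanisms that break up internal exchanges.

Esfandiari and Kortsarz \cite{ek} repeatedly redistribute the edges of two outputs of Mix and Match into two more balanced matchings. This gives a randomized mechanism with the same expected utilities and variance at most $2+\epsilon$, and a deterministic mechanism whose utilities are within $\lceil\log_2m\rceil$ of those of a pairwise independent version of Mix and Match. They state that the first is truthful and the second almost truthful. Their arguments apply when hidden vertices can be matched only with each other. In the game as defined in \cite{afkp,ek}, the final utility (\ref{eq:final}) is not linear in the output, and Example~\ref{ex} shows that both mechanisms allow a linear gain.

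Priority for internal exchanges also occurs in practice: some countries optimize nationally before pooling their remaining pairs \cite{cmpz}. Blom, Smeulders and Spieksma \cite{bss} study agents who may reject proposed exchanges. We are not aware of an earlier lower bound on the variance of a class of mechanisms in this game.

\subsection{Our Results}
Below, $c>0$ is an absolute constant and $n$ is sufficiently large in terms of $\alpha$ and $m$. Our main result is proved in Section~\ref{sec:main}.

\begin{theorem}\label{t1}
Every $\alpha$-cooperative mechanism for $m\ge3$ agents satisfies
\[
\gamma(n)+\sigma(n)+\lambda(n)\ge cn/\alpha .
\]
In particular, suppose that such a mechanism is internal-first. If it is truthful, its worst-case utility variance is $\Omega(n^2/\alpha^2)$. If it is deterministic, an agent can gain $\Omega(n/\alpha)$.
\end{theorem}

Thus the variance of Mix and Match is optimal up to a constant factor among truthful, internal-first, $2$-cooperative mechanisms. Three agents are necessary, since for two agents the deterministic rule of \cite{afkp} is truthful, internal-first and $1$-cooperative.

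In Section~\ref{sec:ratio} we turn to the usual approximation ratio.

\begin{theorem}\label{t2}
Every $\alpha$-approximation mechanism for $m\ge28\alpha+2$ agents that treats equals equally satisfies $\gamma(n)+\sigma(n)+\lambda(n)\ge cn/(\alpha m)$.
\end{theorem}

Among truthful internal-first mechanisms that treat equals equally, asking for variance $o(n^2)$ therefore raises the best ratio from at most $2$ to $\Omega(m)$.

The restriction to internal-first mechanisms disappears if agents can also reject exchanges. Define $\gamma^*(n)$ like $\gamma(n)$, but let the agent cancel any output edges at her vertices before she matches privately.

\begin{corollary}\label{cor}
Theorems~\ref{t1} and~\ref{t2} hold with $\gamma^*(n)+\sigma(n)$ in place of $\gamma(n)+\sigma(n)+\lambda(n)$.
\end{corollary}

Our last result applies to all mechanisms in the original game.

\begin{theorem}\label{t3}
For $m\ge2$ and $\alpha<2$, every $\alpha$-approximation mechanism satisfies $\gamma(n)+\sigma(n)\ge c(2-\alpha)n$.
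\end{theorem}

We do not settle whether a truthful bounded-risk mechanism can reach a constant ratio by having linear shortfall or by treating equals unequally. Nor do we settle the conjecture of \cite{afkp} for unrestricted mechanisms.

\section{A lower bound on risk for three agents}\label{sec:main}
The following example shows how an agent exploits a predictable outcome.

\begin{example}\label{ex}
There are two agents, joined by $2k$ disjoint edges. Agent 1 has $k$ more vertices, each adjacent to all her $2k$ ends of these edges. Mix and Match gives her $2k$ or $3k$ with equal probability. If she hides the $k$ extra vertices and $t$ edges are matched, her final utility is
\[
t+2\min(k,2k-t)=3k-|t-k|.
\]
Under Mix and Match, $t$ is $0$ or $2k$ with equal probability, so hiding hurts her. Under either mechanism of \cite{ek}, her truthful expected utility is $5k/2\pm O(1)$, while $E|t-k|=O(1)$. Hence she gains $k/2-O(1)$.
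\end{example}

This example only rules out imitating Mix and Match. The general bound needs three agents, whom we call $A$, $B$ and $C$. Fix a graph $G_0$ on the other agents, with no internal edges. It is added as a disjoint part to every instance in this section. Let $L$ be even. A \emph{test} is an instance in which two of $A,B,C$ form an $L$-couple and the third has at most $14L$ vertices and no external edge.

\begin{proposition}\label{prop}
There is an absolute constant $\varepsilon_0>0$ with the following property. Let $N$ be a positive integer with $12N\le L$. Suppose that in every test $F$ matches at least $12N$ edges of the couple in expectation. Then, for $n=40L+|V(G_0)|$,
\[
\gamma(n)+\sigma(n)+\lambda(n)\ge\varepsilon_0N-\sqrt L .
\]
\end{proposition}

The proof concerns contests in which two agents compete for the limited capacity of the third. Lemma~\ref{l:double} shows that an agent cannot secure a share in suitable contests at both of the other agents. Lemma~\ref{l:win} applies this to $B$ and deduces that $A$ secures a share at $C$. By symmetry $A$ also secures a share at $B$, which contradicts Lemma~\ref{l:double}.

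Put $\varepsilon=(\gamma(n)+\sigma(n)+\lambda(n)+\sqrt L)/N$. We write $x\gtrsim y$, or $y\lesssim x$, if $x\ge y-O(\varepsilon)$ with an absolute implied constant. We chain only a fixed number of such inequalities. Assume, for a contradiction, that $\varepsilon$ is smaller than a suitable absolute constant $\varepsilon_0$.

\paragraph{Removing the shortfall.}
We repair the output of $F$ by a fixed rule. While the internal matching of some agent is not maximum, augment it along a path in her own graph, and delete any external edges at the two ends of that path. Each step reduces the shortfall by one, deletes at most two external edges, and changes the matched status of at most two vertices. Adding a vertex to $U$ or removing one changes (\ref{eq:final}) by one.

Consequently, the repaired mechanism is internal-first and its gains are $O(\varepsilon N)$. It satisfies $E|u_i-E[u_i]|=O(\varepsilon N)$ for each agent, and it matches at least $12N-O(\varepsilon N)$ edges of the couple in expectation in each test. From now on we work with this mechanism.

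\paragraph{Bundles and reports.}
Take $10L$ disjoint external edges, divided into ten \emph{bundles} of $L$ edges:
\[
p,q,r'\ \text{ between $A$ and $C$};\quad
p',q',r\ \text{ between $A$ and $B$};\quad
f,g,f',g'\ \text{ between $B$ and $C$}.
\]
The ends of these edges are called \emph{ports}. The \emph{mirror symmetry} swaps $B$ with $C$ and primed bundles with unprimed ones.

\begin{definition}
A \emph{report} of an agent is a graph of the following form. Some of her ports are present, and they are partitioned into \emph{blocks}. Each block has its own additional vertices, called \emph{hubs}, at most as many as it has ports. A hub is adjacent to all ports of its block and to all other hubs of the agent, and there are no other edges. The \emph{capacity} $c_\beta$ of a block $\beta$ is its number of ports minus its number of hubs, divided by $N$. We write $H'\preceq H$ if the report $H'$ is an induced subgraph of the report $H$.
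\end{definition}

A \emph{profile} consists of a report for each of $A,B,C$, together with all bundle edges whose two ends are present, and $G_0$. It has at most $n$ vertices.

Every edge of a report $H$ contains a hub, and all hubs can be matched to ports. So $\nu(H)$ is the number of hubs, and the mechanism matches every hub to a port of its block. Therefore at most $c_\beta N$ ports of $\beta$ are matched externally. A bundle is \emph{live} if both agents present it and both blocks containing it have positive capacity. Only live bundles can be used.

We count external edges in units of $N$. Let $x_d$ be the expected number of matched edges of bundle $d$, and let $s_X$ be the expected number of matched external edges at agent $X$. The expected utility of $X$ with report $H$ is then $2\nu(H)+Ns_X$.

\begin{lemma}\label{l:dev}
Let $H'\preceq H$ be reports of $X$, and fix the other reports. For a block $\beta$ of $H$, let $t_\beta N$ be the random number of its ports that are matched externally when $X$ reports $H'$. Then
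\[
s_X(H)\gtrsim\sum_\beta E[\min(c_\beta,t_\beta)].
\]
If all bundles of $X$ that are live under $H'$ lie in one block $\beta$ of $H$, then $s_X(H)\gtrsim\min(c_\beta,s_X(H'))$.
\end{lemma}
\begin{proof}
Let $X$ have true graph $H$ and report $H'$. Suppose that $\beta$ has $k$ ports and $h=k-c_\beta N$ hubs, of which $h'$ are reported. After the mechanism runs, $k-h'-t_\beta N$ ports of $\beta$ are unmatched or hidden. The agent matches as many of them as possible to the $h-h'$ hidden hubs of $\beta$. The number of matched ports of $\beta$ becomes
\[
\min(k,h+t_\beta N)=h+N\min(c_\beta,t_\beta).
\]
The hubs that remain, over all blocks, form a clique, so she can match all but at most one of them. Her final utility is at least $2\nu(H)+N\sum_\beta\min(c_\beta,t_\beta)-1$. The bound on her gain gives the first claim.

In the second claim, $t_\beta N$ differs from her utility under $H'$ by a constant. Hence $E|t_\beta-E[t_\beta]|=O(\varepsilon)$, and $E[\min(c_\beta,t_\beta)]\gtrsim\min(c_\beta,E[t_\beta])$. \qed
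\end{proof}

\paragraph{The listed reports.}
Agent $C$ has the following seven reports. A block consists of all her ports in the indicated bundles, except those of absent bundles. The entries are capacities.
\[
\begin{array}{c|cccc|l}
 &\ \{p,f\}\ &\ \{q,g\}\ &\ \{f',r'\}\ &\ \{g'\}\ &\ \text{absent}\\ \hline
C_1&3&6&6&6&\ g,\ r'\\
C_2&0&6&6&6&\ g,\ r'\\
C_3&0&3&6&6&\ r'\\
C_4&0&0&6&6&\ r'\\
C_5&0&0&6&6&\ \text{none}\\
C_6&0&0&6&0&\ \text{none}\\
C_7&0&0&1&0&\ \text{none}
\end{array}
\]
Each block takes its hubs from the start of its own fixed list of names. Going down the table only adds ports and hubs, so $C_1\preceq\dots\preceq C_7$. The reports $B_1\preceq\dots\preceq B_7$ are the mirror images. Their blocks are, in order, $\{p',f'\}$, $\{q',g'\}$, $\{f,r\}$ and $\{g\}$.

Agent $A$ has two reports $A_1\preceq A_2$ in which the primed bundles are absent:
\[
\begin{array}{c|cc}
 &\ \{q,r\}\ &\ \{p\}\ \\ \hline
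A_1&3&6\\
A_2&0&6
\end{array}
\]
Their mirror images are $A_1'\preceq A_2'$, with different hubs. Put $\beta_1=\{q,r\}$ and $\beta_2=\{p\}$, with mirror images $\beta_1'$ and $\beta_2'$. For $i,i'\in\{1,2\}$, the report $A^*_{ii'}$ contains all vertices of $A_i$ and $A'_{i'}$. It merges $\beta_i$ and $\beta'_{i'}$ into one block. New hubs, with fixed names, lower the capacity of this block to $1$ and the capacities of the other two blocks to $0$. Thus $A_i\preceq A^*_{ii'}$ and $A'_{i'}\preceq A^*_{ii'}$. We call these 22 reports \emph{listed}.

\medskip
A mechanism could favor one bundle over another by looking at vertex names. We prevent this by the choice of the bundles. Let $D$ be a set of one or two bundles between the same two agents. Let $E_D$ consist of the first $L/|D|$ edges of each bundle in $D$. A \emph{$D$-test} is a profile in which these two agents report only their ends of $E_D$ and the third makes a listed report. A listed report has at most $7L$ ports and $7L$ hubs, so a $D$-test is a test.

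\begin{lemma}\label{l:test}
The bundles can be chosen and ordered so that, in every $D$-test and for each $d\in D$, the number $t_dN$ of matched edges of $d$ satisfies $E[\min(6,t_d)]\gtrsim6$.
\end{lemma}
\begin{proof}
Independently for each two agents, order the edges between them uniformly at random and cut the sequence into bundles. Fix $D$ and a listed report of the third agent. Condition on the set $E_D$ and on the other two orders. This determines the instance. The number $tN$ of matched edges of $E_D$ satisfies $E[t]\gtrsim12$ and $E|t-E[t]|=O(\varepsilon)$. Hence $E[\min(6,t/2)]\gtrsim6$.

If $|D|=1$, then $t_d=t$. If $|D|=2$, then $d\cap E_D$ is a uniformly random half of $E_D$, independent of the output. Given the output, $t_dN$ is hypergeometric with mean $tN/2$ and variance at most $L$. So $E|t_d-t/2|\le\sqrt L/N\le\varepsilon$.

In both cases the nonnegative quantity $6-E[\min(6,t_d)]$ has average $O(\varepsilon)$ over the orders. There are only constantly many such quantities, so some choice of orders makes their sum $O(\varepsilon)$. \qed
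\end{proof}

Fix such a choice. The next lemma carries the guarantee from tests to profiles in which all three agents interact.

\begin{lemma}\label{l:floor}
Let $\{Y,Z,T\}=\{A,B,C\}$, and consider a profile of listed reports whose capacities allow at most $wN$ edges between $Z$ and $T$ to be matched.
\begin{itemize}
\item[(a)] Suppose that a live bundle $d$ between $Y$ and $Z$ lies in a block of capacity $3$ at $Y$ and $6$ at $Z$. If $w\le3$, then $s_Y\gtrsim3$.
\item[(b)] Suppose that, in addition, a live bundle $d'$ between $Y$ and $Z$ lies in a block of capacity $6$ at $Y$ and $3$ at $Z$. If $w\le1$, then $s_Y\gtrsim5$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $D=\{d\}$ in (a) and $D=\{d,d'\}$ in (b). For $e\in D$, let $z_e\le6$ be the capacity of its block at $Z$. The report of $T$ stays fixed throughout. Let $H^\circ$ be the report of $Y$ that keeps, for each $e\in D$, the $L$ ports of $e$ and $L-6N$ hubs of their block, and hides everything else. Each of its blocks has capacity $6$.

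First let $Y$ report $H^\circ$ and let $Z$ report only her ends of $E_D$. Agent $Y$ can turn this profile into a $D$-test by hiding. Lemmas~\ref{l:dev} and~\ref{l:test} give $s_Y\gtrsim6|D|$. The number $t_eN$ of matched edges of $e\in D$ never exceeds $6N$, so $E[6-t_e]=O(\varepsilon)$. It follows that $E[\min(z_e,t_e)]\gtrsim z_e$.

Now restore the given report of $Z$. By Lemma~\ref{l:dev}, $s_Z\gtrsim\sum_{e\in D}z_e$. At most $w$ of this comes from edges to $T$. So in this profile $s_Y\gtrsim\sum_{e\in D}z_e-w$, which is at least $3$ in (a) and at least $8$ in (b).

Finally, restore the given report of $Y$. Part (a) follows from the second claim of Lemma~\ref{l:dev}. Part (b) follows from the first claim, because $\min(3,t_d)+\min(6,t_{d'})\ge t_d+t_{d'}-3$ whenever $t_d,t_{d'}\le6$. \qed
\end{proof}

\begin{lemma}\label{l:double}
Let $\{Y,Z,T\}=\{A,B,C\}$. Let $H_Y\preceq H_Y^+$, $H_Z\preceq H_Z^+$ and $H_T$ be listed reports, where the capacities of $H_T$ sum to $1$. Assume the following.
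\begin{enumerate}
\item In $P=(H_Y,H_Z,H_T)$, the live bundles between $Y$ and $Z$ are exactly two bundles $d,d'$ as in Lemma~\ref{l:floor}(b).
\item In $P_Y=(H_Y,H_Z^+,H_T)$, all live bundles lie in the block of $d$ at $Y$, and the block of $d$ at $Z$ has capacity $6$.
\item In $P_Z=(H_Y^+,H_Z,H_T)$, all live bundles lie in the block of $d'$ at $Z$, and the block of $d'$ at $Y$ has capacity $6$.
\end{enumerate}
Then $s_T(P_Y)+s_T(P_Z)\lesssim3/2$.
\end{lemma}
\begin{proof}
Lemma~\ref{l:floor}(b) applies in $P$ to both $Y$ and $Z$. Hence
\[
10\lesssim s_Y(P)+s_Z(P)\le2x_d(P)+2x_{d'}(P)+1 .
\]
In $P_Y$, agent $Z$ can report $H_Z$, so Lemma~\ref{l:dev} gives $x_d(P)\lesssim s_Z(P_Y)$. All external edges of $Z$ and $T$ in $P_Y$ use one block of capacity $3$. Therefore $x_d(P)\lesssim3-s_T(P_Y)$. In the same way $x_{d'}(P)\lesssim3-s_T(P_Z)$. Substituting these two bounds proves the lemma. \qed
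\end{proof}

\begin{lemma}\label{l:win}
We have $s_A(A_i,B_j,C_k)\gtrsim1$ for $(i,j,k)=(2,6,1)$ or for $(i,j,k)=(1,4,3)$.
\end{lemma}
\begin{proof}
We use the following profiles. No primed bundle is live in them, because $A$ does not present $p',q',r'$ and the blocks of $f',g'$ at $B$ have capacity $0$.
\[
\begin{array}{l|l}
\text{profile}&\ \text{live bundles}\\ \hline
(A_1,B_7,C_1)&\ p,q,r,f\\
(A_2,B_7,C_1),\ (A_2,B_6,C_1)&\ p,f\\
(A_1,B_7,C_2),\ (A_1,B_6,C_2),\ (A_1,B_6,C_3)\ &\ q,r\\
(A_1,B_5,C_3)&\ q,r,g\\
(A_1,B_4,C_3)&\ q,g
\end{array}
\]
Apply Lemma~\ref{l:double} with $(Y,Z,T)=(C,A,B)$, the reports $C_1\preceq C_2$, $A_1\preceq A_2$ and $B_7$, and $(d,d')=(p,q)$. It gives $s_B(A_2,B_7,C_1)+s_B(A_1,B_7,C_2)\lesssim3/2$. Since $B_6\preceq B_7$, the second claim of Lemma~\ref{l:dev} yields
\[
\min\bigl(1,s_B(A_2,B_6,C_1)\bigr)+\min\bigl(1,s_B(A_1,B_6,C_2)\bigr)\lesssim3/2 .
\]
As $\varepsilon$ is small, one of these two values of $s_B$ is less than $1$.

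\smallskip\noindent
\textbf{Case 1: $s_B(A_2,B_6,C_1)<1$.}
In this profile, Lemma~\ref{l:floor}(a) with $(Y,Z,d,w)=(C,A,p,0)$ gives $s_A+s_B=s_C\gtrsim3$. So $s_A\gtrsim2$.

\smallskip\noindent
\textbf{Case 2: $s_B(A_1,B_6,C_2)<1$.}
We pass through four profiles.
\begin{itemize}
\item In $(A_1,B_6,C_2)$, Lemma~\ref{l:floor}(a) with $(Y,Z,d,w)=(A,C,q,0)$ gives $s_B+s_C=s_A\gtrsim3$. So $s_C\gtrsim2$.
\item In $(A_1,B_6,C_3)$ we still have $s_C\gtrsim2$, by Lemma~\ref{l:dev} and $C_2\preceq C_3$. Both live bundles use a block of capacity $3$ at $A$, so $s_B\lesssim1$.
\item In $(A_1,B_5,C_3)$ we therefore have $x_r\lesssim1$, by Lemma~\ref{l:dev} and $B_5\preceq B_6$. Lemma~\ref{l:floor}(a) with $(Y,Z,d,w)=(A,B,r,3)$ gives $x_q+x_r\gtrsim3$, so $x_q\gtrsim2$. The block $\{q,g\}$ at $C$ has capacity $3$, so $x_g\lesssim1$. Thus $s_B=x_r+x_g\lesssim2$.
\item In $(A_1,B_4,C_3)$ we therefore have $s_B\lesssim2$, by Lemma~\ref{l:dev} and $B_4\preceq B_5$. Lemma~\ref{l:floor}(a) with $(Y,Z,d,w)=(C,B,g,0)$ gives $s_A+s_B=s_C\gtrsim3$. So $s_A\gtrsim1$. \qed
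\end{itemize}
\end{proof}

\begin{proofof}{Proposition~\ref{prop}}
Take $(i,j,k)$ from Lemma~\ref{l:win}. Our hypotheses and the set of listed reports are invariant under the mirror symmetry. So there is also $(i',j',k')\in\{(2,6,1),(1,4,3)\}$ with $s_A(A'_{i'},B_{k'},C_{j'})\gtrsim1$. Put $A^*=A^*_{ii'}$. In each of these two profiles, the only live bundle of $A$ lies in the merged block of $A^*$. By the second claim of Lemma~\ref{l:dev},
\begin{equation}\label{eq:two}
s_A(A^*,B_j,C_k)+s_A(A^*,B_{k'},C_{j'})\gtrsim2 .
\end{equation}

We check the conditions of Lemma~\ref{l:double} for $(Y,Z,T)=(C,B,A)$ and the reports $C_k\preceq C_{j'}$, $B_{k'}\preceq B_j$ and $A^*$. Let $d=f$ if $k=1$ and $d=g$ if $k=3$. Let $d'=f'$ if $k'=1$ and $d'=g'$ if $k'=3$. By the table of reports, $d$ and $d'$ are the only live bundles between $B_{k'}$ and $C_k$, and they have the required capacities. This is condition 1.

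In $(A^*,B_j,C_k)$ no primed bundle is live: $r'$ is absent from $C_k$, and the others lie in blocks of capacity $0$ at $B_j$. If $(i,j,k)=(2,6,1)$, the block $\{q,r\}$ of $A^*$ has capacity $0$ and $g$ is absent from $C_1$, so the live bundles are $p,f$. If $(i,j,k)=(1,4,3)$, the block $\{p,f\}$ of $C_3$ has capacity $0$ and $r$ is absent from $B_4$, so the live bundles are $q,g$. In both cases they form the block of $d$ at $C$, and the block of $d$ at $B_j$ has capacity $6$. This is condition 2, and condition 3 is its mirror image.

Lemma~\ref{l:double} now bounds the left side of (\ref{eq:two}) by $3/2+O(\varepsilon)$. This is a contradiction when $\varepsilon_0$ is small enough. \qed
\end{proofof}

\begin{proofof}{Theorem~\ref{t1}}
Let $G_0$ be empty, $L=2\lfloor n/80\rfloor$ and $N=\lfloor L/(12\alpha)\rfloor$. In a test, $\mu=L$ and the only external edges are those of the couple. So the mechanism matches at least $L/\alpha\ge12N$ of them in expectation. The functions $\gamma,\sigma,\lambda$ are nondecreasing, so Proposition~\ref{prop} gives $\gamma(n)+\sigma(n)+\lambda(n)\ge\varepsilon_0N-\sqrt L$. This is at least $cn/\alpha$ for large $n$. \qed
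\end{proofof}

\section{The approximation ratio of low-risk mechanisms}\label{sec:ratio}
An $\alpha$-approximation mechanism may ignore the couple in a test, because the internal edges of the third agent also count toward its ratio. With many agents, equal treatment prevents this.

\begin{proofof}{Theorem~\ref{t2}}
Let $L=2\lfloor n/(6m)\rfloor$, and let $G_0$ consist of $K=\lfloor(m-3)/2\rfloor$ disjoint $L$-couples. Then $K+1\ge14\alpha$ and $40L+|V(G_0)|\le3mL\le n$. A test contains $K+1$ couples, each of which receives the same expected number $t$ of edges. The remaining agent among $A,B,C$ contributes at most $7L$ edges. Hence
\[
(K+1)t+7L\ge(K+1)L/\alpha ,
\]
and so $t\ge L/(2\alpha)$. Proposition~\ref{prop} with $N=\lfloor L/(24\alpha)\rfloor$ completes the proof. \qed
\end{proofof}

\begin{proofof}{Corollary~\ref{cor}}
Repeat the proof of Proposition~\ref{prop} with $\varepsilon=(\gamma^*(n)+\sigma(n)+\sqrt L)/N$, and with all edges between hubs removed from the reports. Those edges and the bound on the gain were used only in Lemma~\ref{l:dev}. The bound on the shortfall was needed only on profiles. We supply both ingredients.

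Suppose that the output of $F$ on a profile leaves $h$ hubs of an agent unmatched, so that she contributes $h$ to the shortfall. The numbers of her externally matched ports exceed the limits $c_\beta N$ by at most $h$ in total. By cancelling the excess edges and matching all her hubs, she gains at least $2h-h=h$. So the expected shortfall on a profile is at most $3\gamma^*(n)$.

For Lemma~\ref{l:dev}, note that the external edges of the repaired output belong to the output of $F$. The deviating agent keeps $N\min(c_\beta,t_\beta)$ of them in each block $\beta$, cancels all her other edges, and matches every hub to a port. Her final utility is at least $2\nu(H)+N\sum_\beta\min(c_\beta,t_\beta)$. The repair changes her truthful expected utility by $O(\varepsilon N)$, so the lemma follows as before. The rest of the argument, including the proofs of Theorems~\ref{t1} and~\ref{t2}, is unchanged. \qed
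\end{proofof}

The last proof enlarges the seven-vertex path of Roth, S\"onmez and \"Unver, with one part sized according to the behavior of the mechanism.

\begin{proofof}{Theorem~\ref{t3}}
Let $k=\lfloor n/7\rfloor$, $\gamma=\gamma(n)$ and $\eta=\gamma+\sigma(n)+1$. We use two agents, $A$ and $B$. Let $G_1$ consist of $k$ disjoint paths $a_ib_ib_i'a_i'$ and $k$ isolated vertices $z_i$. Agent $A$ owns the vertices $a_i,a_i'$, and $B$ owns the others. Let $t$ and $t'$ be the numbers of vertices $a_i$ and $a_i'$, respectively, matched by $F(G_1)$.

The output has at most $k+t$ edges and $\nu(G_1)=2k$. So $E[t]\ge(2/\alpha-1)k\ge(2-\alpha)k/2$. Agent $B$ receives at most $2k-|t-t'|$, and she can obtain $2k$ by hiding everything. Hence $E|t-t'|\le\gamma$. The utility $t+t'$ of $A$ has standard deviation at most $\sigma(n)$. With $s=\lfloor E[t]\rfloor\le k$, it follows that both $E|t-s|$ and $E|t'-s|$ are $O(\eta)$.

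Form $G$ by giving $A$ new vertices $y_1,\dots,y_s$, with $y_i$ adjacent to $z_i$, and $k$ new vertices $h_1,\dots,h_k$, each adjacent to every $a_i$ and every $y_i$. This graph has at most $7k$ vertices. The vertices $a_i$, $b_i'$ and $y_i$ cover all its edges, so every matching of $G$ satisfies
\begin{equation}\label{eq:cover}
u_A+u_B\le4k+2s .
\end{equation}

If $A$ hides the new vertices, the mechanism sees $G_1$. Her final utility is then $t+t'+2\min(k,k+s-t)$. Thus $E[u_A(F(G))]\ge2k+2s-O(\eta)$.

Let $G_2$ be obtained from $G$ by deleting all $b_i$ and $b_i'$. In $G_2$, agent $A$ can report only the $y_i$. The mechanism then sees just $s$ disjoint edges and isolated vertices, and it matches at least $s/2$ edges in expectation. She matches each $h_i$ to $a_i$ privately. So $E[u_A(F(G_2))]\ge2k+s/2-\gamma$. Her internal edges contribute at most $2k$, so $F(G_2)$ has at least $s/2-\gamma$ external edges in expectation. In $G$, agent $B$ can hide all $b_i,b_i'$ and match them privately. Therefore $E[u_B(F(G))]\ge2k+s/2-2\gamma$.

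Adding the two bounds and comparing with (\ref{eq:cover}) gives $s=O(\eta)$. Since $s\ge(2-\alpha)k/2-1$, the theorem follows. \qed
\end{proofof}

\end{document}
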